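# On Learning Markov Chains: Short Proofs and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

How well can the next symbol of an unknown $k$-state Markov chain be predicted from $n$ consecutive samples? The main theorem of Hao, Orlitsky and Pichapati places the minimax KL risk between $\Omega(k\log\log n/n)$ and $O(k^2\log\log n/n)$. The upper bound is false for $k\ge3$, as follows from work of Han, Jana and Wu.

We give short elementary proofs of every true part of the theorem and of a replacement for the false part. The risk is asymptotic to $\log\log n/(en)$ for $k=2$, and has order $k^3\log n/n$ for $k\ge3$. The two-state upper bound follows from the symmetry of run lengths and needs no concentration inequality. All the prediction lower bounds follow from one pigeonhole argument. We also give short proofs of the same authors' four theorems on estimating the transition matrix, with their constants intact.

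## 1 Introduction

With independent samples, every observation helps to predict the next. With a Markov chain, the relevant observations are the earlier visits to the current state, and even a long sequence may contain few of them. Minimax risk measures the cost of this scarcity.

A Markov chain $P$ over $[k]=\{1,\dots,k\}$ has an initial distribution $\mu$ and a transition matrix $M$. Let $\mathbb M^k$ be the set of all such chains, with $\mu$ unrestricted. Logarithms are natural, and $D(p,q)=\sum_jp_j\log(p_j/q_j)$.

In *prediction*, a sample $X^n=X_1,\dots,X_n$ is mapped to a distribution $\hat P_{X^n}$. The risk and the minimax risk are
$$
\rho_n(P,\hat P)=\mathbb E\,D\big(M(X_n,\cdot),\hat P_{X^n}\big),\qquad
\rho_n(\mathbb M^k)=\inf_{\hat P}\sup_{P\in\mathbb M^k}\rho_n(P,\hat P).
$$

In *estimation*, the sample is mapped to a transition matrix $\hat M$. For a loss $L$, the two risks of interest are
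$$
\max_i\mathbb E\,L\big(M(i,\cdot),\hat M(i,\cdot)\big)\quad\text{and}\quad
\sum_i\pi_i\,\mathbb E\,L\big(M(i,\cdot),\hat M(i,\cdot)\big),
$$
where $\pi$ is the stationary distribution. Their minimax values over a class $\mathscr P$ are $\varepsilon_n^L(\mathscr P)$ and $\tilde\varepsilon_n^L(\mathscr P)$.

The loss is either the squared Euclidean distance $L_2$ or an *ordinary* $f$-divergence $\sum_jq_jf(p_j/q_j)$. Ordinary means that $f$ is convex and $C^3$ on $(0,\infty)$, with $f(1)=0$, $f''(1)\ne0$, and $|f(x)|\le e^{o(x)}$ as $x\to\infty$.

All parameters other than $n$ are fixed. We write $a\lesssim b$ for $a\le(1+o(1))b$, and $a\asymp b$ when both $a\lesssim b$ and $b\lesssim a$.

**Related Work.** Falahatgar, Orlitsky, Pichapati and Suresh [1] found the rate $\log\log n/n$ for stationary two-state chains. Hao, Orlitsky and Pichapati [2, Theorem 1] then stated that, for every $k$,
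$$
\frac{(k-1)\log\log n}{4en}\lesssim\rho_n(\mathbb M^k)\lesssim\frac{2k^2\log\log n}{n}.\tag{1}
$$
Han, Jana and Wu [3] proved that stationary chains with $k\ge3$ already have risk of order $(k^2/n)\log(n/k^2)$. **The upper bound in (1) is therefore false for every $k\ge3$, and (1) cannot be proved as printed.** The faulty step, identified in [3], is a lemma whose proof [2] omits. It asserts that sequences in which the current state has been left before contribute only $O_k(1/n)$.

We prove the following corrected form.

**Theorem 1.** *For two states,*
$$\rho_n(\mathbb M^2)\asymp\frac{\log\log n}{en}.$$
*For every $k\ge3$,*
$$\frac{k^3\log n}{1000\,n}\lesssim\rho_n(\mathbb M^k)\lesssim\frac{k^3\log n}{n}.$$

This implies the lower bound in (1) for every $k$ and the upper bound for $k=2$, and it refutes the rest. To our knowledge, the constant $1/e$ and the order $k^3$ are new. Comparison with [3] shows that an arbitrary initial distribution costs a factor of order $k$.

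The proof is simpler than its predecessors in two places.

- **Upper bound.** For two states, the earlier analysis [1] works with the explicit joint law of the transition counts (see [3, §1.1]), and [2] also invokes a hitting-time theorem. We instead recognize the ratios of counts in the loss as conditional expectations involving the last two runs. Only geometric series remain.
- **Lower bounds.** The proof in [2] computes a Bayes predictor and estimates it term by term, and [3] bounds mutual informations. We exhibit disjoint events and apply the pigeonhole principle.

Several ingredients are borrowed. Smoothing by $1/\log n$ after a single switch comes from [1]. The geometric parameter grid comes from [2]. Delaying the start of a chain, and averaging a predictor over suffixes, follow [3]. Lemma 1 is a classical source-coding converse in the style of Rissanen [4].

The estimation theorems of [2] hold as stated. For $0<\delta<1/k$, let $\mathbb M^k_\delta$ consist of the chains with all $M_{ij}\ge\delta$. Let $\mathbb M^k_{\delta,\pi^*}$ be the subclass with $\min_i\pi_i=\pi^*$. It is empty unless $\delta\le\pi^*\le1/k$, which we assume. Put $\kappa(x)=f''(1)/2$ for an $f$-divergence and $\kappa(x)=x$ for $L_2$, and let
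$$
A(x)=(1-x)(k-2)\,\kappa\!\left(\frac{1-x}{k-1}\right),\qquad B=(k-1)\,\kappa(1/k).
$$

**Theorem 2** ([2, Theorems 2–5]). *For each of these losses,*
$$
\frac{kA(\pi^*)}n\lesssim\tilde\varepsilon^L_n(\mathbb M^k_{\delta,\pi^*})\lesssim\frac{kB}n,\qquad
\frac{A(\pi^*)}{n\pi^*}\lesssim\varepsilon^L_n(\mathbb M^k_{\delta,\pi^*})\lesssim\frac B{n\pi^*},
$$
$$
\tilde\varepsilon^L_n(\mathbb M^k_{\delta})\asymp\frac{kB}n,\qquad
\frac{A(\delta)}{n\delta}\lesssim\varepsilon^L_n(\mathbb M^k_{\delta})\lesssim\frac B{n\delta}.
$$

Our proof applies two classical methods directly to the chain: the van Trees argument [5] and martingales of transition counts [6]. It needs no i.i.d. minimax theorem and no burn-in, and one estimator serves every loss.

Section 2 fixes notation. Sections 3–6 present the hard families and the estimators. The proofs are completed in Sections 8–11.

## 2 Definitions and Notation

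### 2.1 Add-constant estimators

Let $N_{ij}$ count the transitions from $i$ to $j$ in a sequence $x$, and let $N_i=\sum_jN_{ij}$. The add-one estimator is
$$\hat M^{+1}_x(i,j)=\frac{N_{ij}+1}{N_i+k}.$$

### 2.2 Runs of a two-state chain

For $k=2$ write $a=M_{12}$, $b=M_{21}$, $\bar a=1-a$ and $\bar b=1-b$. A *run* is a maximal block of equal symbols. Suppose the current symbol $X_n$ occurs $V$ times in $X^n$, in $R$ runs, the last of which has length $T$. Define $V',R',T'$ in the same way for the other symbol, if it occurs.

The probability of a sequence depends only on $F=(X_1,X_n,V,R)$, which also determines $V'$ and $R'$. Given $F$, the run lengths of the two symbols are therefore independent uniform compositions, of $V$ into $R$ parts and of $V'$ into $R'$ parts. This is the starting point of the classical theory of runs [7].

The parts of a uniform composition are exchangeable, and its $R-1$ cuts form a uniform subset of the $V-1$ gaps. Hence
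$$
\mathbb E[T\mid F]=\frac VR,\qquad
\mathbb E[T'\mid F]=\frac{V'}{R'},\qquad
\Pr(T=1\mid F)=\frac{R-1}{V-1},\tag{2}
$$
whenever the denominators are nonzero.

## 3 Minimax prediction: lower bound

No single distribution can be close to many nearly disjoint ones.

**Lemma 1.** *Let $P_1,\dots,P_S$ be distributions on a finite set, and let $E_1,\dots,E_S$ be disjoint events with $P_s(E_s)\ge1-\eta$. For every nonnegative $Q$ of total mass at most one,*
$$\max_sD(P_s,Q)\ge(1-\eta)\log S-\log2.$$

To apply the lemma, we turn the loss at time $n$ into a cumulative loss. A *clock* of period $d$ is a deterministic cycle of $d$ states, one of which is a gate. Let $m=\lceil(n-1)/d\rceil$. At the gate, the chain leaves the cycle with probability $1/m$. Choose the initial state so that the chances to leave occur at the times $n-t_\ell$, where $t_\ell=(\ell-1)d+1$ and $1\le\ell\le m$.

The first departure is at time $n-t_\ell$ with probability
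$$\frac1m\Big(1-\frac1m\Big)^{m-\ell}\ge\frac1{em}.$$
In that case $X^n$ is a fixed word $w_\ell$ followed by $Y^{t_\ell}$, where $Y$ is the trajectory after departure. The law of $Y$ does not depend on $\ell$, so
$$
\rho_n(P,\hat P)\ge\frac1{em}\sum_{\ell=1}^m\mathbb E\,D\big(M(Y_{t_\ell},\cdot),\hat P_{w_\ell Y^{t_\ell}}\big).\tag{3}
$$

We use the following families. Any unused states are unreachable.

- **$k=2$.** State 2 is a clock of period 1 that exits to state 1. The parameter is $a=M_{12}$.
- **$3\le k\le5$.** State 3 is a clock of period 1 that exits to state 1. From either of the states 1 and 2, the chain moves to 1 with probability $\theta$ and to 2 otherwise.
- **$k\ge6$.** Let $d=h=\lfloor(k+2)/4\rfloor$, and take two further sets $\mathcal A,\mathcal B$ of $h$ states each. The clock exits to a uniform state of $\mathcal A$. From there the chain moves to $\mathcal B$ according to an $h\times h$ stochastic matrix $\theta$, follows a fixed path of $h-2$ further states, and returns to a uniform state of $\mathcal A$. This uses $4h-2\le k$ states.

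The second family works for any $k\ge3$ and already refutes the upper bound in (1). The third is needed only for the factor $k^3$.

## 4 Minimax prediction: upper bound

First let $k=2$. Fix $\gamma\in(0,1)$, take $n$ large, and let $\mathscr K=\{R=1,\ V\le\gamma n\}$. Put $\beta=1/\log n$ on $\mathscr K$ and $\beta=1$ elsewhere. Predict
$$
\text{a switch with probability }\frac{\beta R}{V+\beta},\qquad
\text{a repeat with probability }\frac{V-R+1}{V+\beta}.
$$
These sum to one because $\beta=1$ or $R=1$. Outside $\mathscr K$ this is the add-one rule.

By symmetry, consider $X_n=1$. Using $\log x\le x-1$, the loss is
$$
\begin{aligned}
&a\log\frac{aV}R+\bar a\log\frac{\bar aV}{V-R+1}+\log\Big(1+\frac\beta V\Big)+a\log\frac1\beta\\
&\qquad\le\Big(\frac{a^2V}R+\frac{\bar a^2V}{V-R+1}-1\Big)+\Big(\frac\beta V+a\log\frac1\beta\Big).
\end{aligned}\tag{4}
$$

**Lemma 2.** *Write $\mathbb E_1[\,\cdot\,]=\mathbb E[\,\cdot\;\mathbf 1_{X_n=1}]$. For every two-state chain,*

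$$\mathbb E_1\Big[\frac{a^2V}R+\frac{\bar a^2V}{V-R+1}-1\Big]\le\frac3n,\tag{i}$$

$$\mathbb E_1\Big[\frac{\mathbf 1_{R\ge2}}V\Big]\le\frac3n,\tag{ii}$$

$$\mathbb E_1\Big[\Big(\frac\beta V+a\log\frac1\beta\Big)\mathbf 1_{\mathscr K}\Big]\le\mu(2)\,\frac{2+\log\log n}{e((1-\gamma)n-1)}.\tag{iii}$$

Outside $\mathscr K$, the second bracket in (4) equals $1/V$, and either $R\ge2$ or $V>\gamma n$. Adding the contributions of both final states gives
$$
\rho_n(\mathbb M^2)\le\frac{12}n+\frac1{\gamma n}+\frac{2+\log\log n}{e((1-\gamma)n-1)}.
$$
Letting $n\to\infty$ and then $\gamma\to0$ yields the two-state upper bound of Theorem 1.

For $k\ge3$ we use the predictor of [3], the add-one rule averaged over suffixes:
$$
\hat P_{X^n}=\frac1n\sum_{t=1}^n\hat M^{+1}_{X_{n-t+1},\dots,X_n}(X_n,\cdot).\tag{5}
$$

## 5 Minimax estimation: lower bound

As in [2], we perturb a matrix with equal rows. Let $p$ be a distribution with entries at least $\delta$, and let every row of $M^0$ be $p$. Fix $q>\delta$ and $I\subseteq[k]$, and let $J=\{j:p_j=q\}$.

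Take a $g$-dimensional space of matrices that have zero row sums and vanish outside $I\times J$. Let $W^1,\dots,W^g$ be a basis that is orthonormal for $\langle W,W'\rangle=\sum_{ij}p_iW_{ij}W'_{ij}$. Consider the chains
$$
\mu=p,\qquad M=M^0+\sum_{r=1}^g\theta_rW^r,\qquad|\theta_r|\le n^{-1/3}.
$$
For large $n$ they lie in $\mathbb M^k_\delta$. Every row is $p+O(n^{-1/3})$, and hence so are $\pi$ and the law of each $X_t$.

**Lemma 3.** *For this family,*
$$\inf_{\hat M}\sup_\theta\sum_{i\in I}\pi_i\,\mathbb E\,L\big(M(i,\cdot),\hat M(i,\cdot)\big)\gtrsim\frac{g\,\kappa(q)}n.$$

Four choices give all the lower bounds in Theorem 2.

| Class | $p$ | $I$ | Further constraint | $g$ |
|---|---|---|---|---|
| $\mathbb M^k_\delta$ | uniform, $q=1/k$ | $[k]$ | none | $k(k-1)$ |
| $\mathbb M^k_{\delta,\pi^*}$, $\pi^*<1/k$ | $(q,\dots,q,\pi^*)$ | $[k]$ | none | $k(k-2)$ |
| $\mathbb M^k_{\delta,\pi^*}$, $\pi^*<1/k$ | $(q,\dots,q,\pi^*)$ | $\{k\}$ | none | $k-2$ |
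| $\mathbb M^k_{\delta,1/k}$ | uniform, $q=1/k$ | $[k]$ | zero column sums | $(k-1)^2$ |

The first line gives $\tilde\varepsilon^L_n(\mathbb M^k_\delta)\gtrsim kB/n$.

In the next two lines, $q=(1-\pi^*)/(k-1)>\pi^*$ and the last column of $M$ is constant. Thus $\min_i\pi_i=\pi_k=\pi^*$ for large $n$. These lines bound $\tilde\varepsilon_n^L$ and $\pi^*\varepsilon_n^L$ respectively, and $(k-2)\kappa(q)\ge A(\pi^*)$.

In the last line $M$ is doubly stochastic, so $\pi$ is uniform. Here we use $\varepsilon_n^L\ge\tilde\varepsilon_n^L$ and $(k-1)^2\kappa(1/k)\ge kA(1/k)$.

Finally, $\mathbb M^k_{\delta,\delta}\subseteq\mathbb M^k_\delta$ gives the bound on $\varepsilon_n^L(\mathbb M_\delta^k)$.

## 6 Minimax estimation: upper bound

**Lemma 4.** *Uniformly over $\mathbb M^k_\delta$ and $i\in[k]$,*
$$\mathbb E\,L\big(M(i,\cdot),\hat M^{+1}_{X^n}(i,\cdot)\big)\le\frac B{n\pi_i}+O(n^{-3/2}).$$

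Since $\pi_i\ge\delta$, maximizing over $i$ or summing with weights $\pi_i$ gives all the upper bounds in Theorem 2.

## 7 Conclusions

The prediction lower bound and the estimation bounds of [2] hold for all $k$, while its prediction upper bound holds for two states and fails for more. Theorem 1 gives the exact asymptotic risk for two states, and the risk up to a universal constant for larger fixed alphabets. We do not determine that constant, nor treat $k$ growing with $n$.

## 8 Minimax prediction: proof of the lower bound

*Proof of Lemma 1.* Some $s$ has $Q(E_s)\le1/S$. Apply the log-sum inequality on $E_s$ and on its complement. Since binary entropy is at most $\log2$,
$$D(P_s,Q)\ge P_s(E_s)\log\frac1{Q(E_s)}-\log2.\qquad\square$$

Fix any predictor $\hat P$.

### 8.1 Two states

Here $m=n-1$. The length $G$ of the first run of $Y$ is geometric with mean $1/a$. Let $P_a$ be the law of $\min(G,n)$.

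Put $q_\ell=\hat P_{w_\ell1^\ell}(2)$. Define $Q(\ell)=q_\ell\prod_{t<\ell}(1-q_t)$ for $\ell<n$, and give the remaining mass to $n$. Keep only the event $Y^\ell=1^\ell$ in the $\ell$th term of (3). The chain rule gives
$$
\rho_n(P,\hat P)\ge\frac1{em}\sum_{\ell=1}^m\bar a^{\ell-1}D\big((\bar a,a),(1-q_\ell,q_\ell)\big)=\frac{D(P_a,Q)}{em}.
$$

For $1\le s\le S=\lfloor\log n/(4\log\log n)\rfloor$, take
$$a=(\log n)^{-2s},\qquad E_s=\big((\log n)^{2s-1},(\log n)^{2s+1}\big].$$
These intervals are disjoint, and they lie below $n$ when $n$ is large. Since $\Pr(G\le x)\le ax$ and $\Pr(G>x)\le1/(ax)$, we have $P_a(E_s)\ge1-2/\log n$. As $\log S\asymp\log\log n$, Lemma 1 yields
$$\rho_n(\mathbb M^2)\gtrsim\frac{\log\log n}{en}.\qquad\square$$

### 8.2 Three or more states

In both remaining families, the chain rule identifies the sum in (3) with $D(\nu_\theta^{\otimes m},Q)$, where $Q$ has mass at most one and does not depend on $\theta$.

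- In the three-state family, $Y_1=1$ and $Y_2,\dots,Y_{m+1}$ are i.i.d. with law $\nu_\theta=(\theta,1-\theta)$. Here $Q=\prod_\ell\hat P_{w_\ell y^\ell}(y_{\ell+1})$. There is $g=1$ free parameter, and we set $h=2$ below.
- For $k\ge6$, the pairs $(Y_{t_\ell},Y_{t_\ell+1})$ are i.i.d. with law $\nu_\theta(i,j)=\theta_{ij}/h$, and all other symbols of $Y$ are fixed. Here $Q=\prod_\ell h^{-1}\hat P_{w_\ell y^{t_\ell}}(y_{t_\ell+1})$. The first $h-1$ columns of $\theta$ provide $g=h(h-1)$ free parameters.

Let each free parameter range over the multiples of $\xi=\log n/\sqrt n$ in $[0,1/h]$. The number $S$ of choices satisfies $\log S\asymp\frac g2\log n$.

Let $E_\theta$ be the event that every empirical frequency differs from its $\nu_\theta$-probability by less than $\xi/(2h)$. These events are disjoint. By Chebyshev's inequality, $\nu_\theta^{\otimes m}(E_\theta)\ge1-O(1/(m\xi^2))=1-o(1)$. Since $m\asymp n/d$, Lemma 1 gives
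$$\rho_n(\mathbb M^k)\gtrsim\frac{dg\log n}{2en}.$$

For $k\le5$ we have $dg/k^3\ge1/125$. For $k\ge6$ we have $dg/k^3\ge h^2(h-1)/(4h+1)^3\ge4/729$. Both exceed $2e/1000$. $\square$

## 9 Minimax prediction: proof of the upper bound

### 9.1 Two states

*Proof of Lemma 2(i).* Let $p_t=\Pr(X_t=1)$. By (2),
$$
\mathbb E_1\Big[\frac VR\Big]=\mathbb E_1[T]=\sum_{t=0}^{n-1}\bar a^tp_{n-t}.
$$
Let $V^+,R^+,T^+$ be the run statistics of $X^{n+1}$. By (2), the event $T^+\ge2$ has conditional probability $(V^+-R^+)/(V^+-1)$ when $V^+\ge2$. Therefore
$$
\mathbb E_1\Big[\frac{\bar aV}{V-R+1}\Big]
=\mathbb E\Big[\frac{V^+-1}{V^+-R^+}\,;\ X_{n+1}=1,\ T^+\ge2\Big]\le p_{n+1}.
$$
Put $\Delta_t=|p_{t+1}-p_t|$. Using $\sum_{t\ge s}a^2\bar a^t\le a\bar a^s$, the left side of (i) is at most
$$
\sum_{t=0}^{n-1}a^2\bar a^t(p_{n-t}-p_n)+\bar a(p_{n+1}-p_n)
\le\sum_{s=1}^{n-1}a\bar a^{s}\Delta_{n-s}+\bar a\Delta_n.\tag{6}
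$$
For a stationary chain this is zero.

In general, let $g_c(t)=c(1-c)^{t-1}$ for $t\ge1$ and $c\in[0,1]$. This sequence is nonincreasing and has sum at most one, so $t\,g_c(t)\le1$. Take
$$c=\min(a+b,\ \bar a+\bar b)=1-|1-a-b|.$$
The recursion $p_{t+1}=b+(1-a-b)p_t$ gives $\Delta_t=(1-c)^{t-1}\Delta_1$ and $\Delta_1\le\max(a,b)$. Hence $\bar a\Delta_1\le c$, and so $\bar a\Delta_t\le g_c(t)$. Writing $n=s+(n-s)$, we bound (6) by
$$
\frac1n\sum_{s=1}^{n-1}\big(s+(n-s)\big)g_a(s)g_c(n-s)+g_c(n)\le\frac3n.\qquad\square
$$

*Proof of Lemma 2(ii).* If $R\ge2$, then $1\le R'\le R\le2(R-1)$. By (2) and the conditional independence of $T$ and $T'$,
$$
\frac nV=1+\frac{V'}V\le1+2\,\frac{V'}{R'}\cdot\frac{R-1}{V-1}=1+2\,\mathbb E[T'\mathbf 1_{T=1}\mid F].
$$
The claim follows because
$$
\mathbb E_1[T'\mathbf 1_{T=1}]=\sum_{t=1}^{n-1}\Pr(X_{n-t}=2)\,\bar b^{\,t-1}b\le1.\qquad\square
$$

*Proof of Lemma 2(iii).* The relevant sequences are $2^{n-\ell}1^\ell$ with $1\le\ell\le\gamma n$. Since $b\bar b^{\,t}\le be^{-bt}\le1/(et)$, each has probability
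$$
\mu(2)\,b\,\bar b^{\,n-\ell-1}\bar a^{\ell-1}\le\frac{\mu(2)\,\bar a^{\ell-1}}{e((1-\gamma)n-1)}.
$$
It remains to observe that
$$
\sum_{\ell=1}^n\bar a^{\ell-1}\Big(\frac1{\ell\log n}+a\log\log n\Big)\le2+\log\log n.\qquad\square
$$

### 9.2 Three or more states

With counts taken from $X^{n+1}$, the standard coding bound for the add-one rule reads
$$
\prod_{t=1}^n\frac{M(X_t,X_{t+1})}{\hat M^{+1}_{X^t}(X_t,X_{t+1})}
=\prod_i\binom{N_i+k-1}{k-1}\Bigg[N_i!\prod_j\frac{M_{ij}^{N_{ij}}}{N_{ij}!}\Bigg]\le(n+1)^{k(k-1)}.
$$
The inequality holds because each square bracket is a multinomial probability.

Let $r_x(t)$ be the add-one prediction risk from $t$ samples when the chain starts at $x$. Taking logarithms and expectations gives $\sum_{t\le n}r_x(t)\le k(k-1)\log(n+1)$. By convexity and the Markov property, the risk of (5) is at most
$$
\frac1n\sum_{t=1}^n\sum_x\Pr(X_{n-t+1}=x)\,r_x(t)\le\frac1n\sum_x\sum_{t=1}^nr_x(t)\le\frac{k^2(k-1)\log(n+1)}n.
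$$
Theorem 1 is proved. $\square$

## 10 Minimax estimation: proof of the lower bound

Each loss is nonnegative and convex in its second argument. Let $u$ be a distribution with entries at least $\delta$, and let $v$ be a distribution near $u$. Taylor's theorem gives, uniformly in $u$,
$$
L(u,v)=\sum_j\frac{\kappa(u_j)}{u_j}(v_j-u_j)^2+O(\|v-u\|^3).\tag{7}
$$
The linear term vanishes because $\sum_j(u_j-v_j)=0$.

*Proof of Lemma 3.* By (7) and convexity, a row estimate farther than $n^{-1/4}$ from $p$ has loss $\Omega(n^{-1/2})$ for every $\theta$. Answering $p$ has loss $O(n^{-2/3})$. So we may assume that every row of $\hat M$ is within $n^{-1/4}$ of $p$.

Put $\hat\theta_r=\langle\hat M-M^0,W^r\rangle$. By (7) and Bessel's inequality, uniformly in $\theta$ and the sample,
$$
\sum_{i\in I}\pi_iL\big(M(i,\cdot),\hat M(i,\cdot)\big)
\gtrsim\frac{\kappa(q)}q\sum_{i\in I,\,j\in J}p_i(\hat M_{ij}-M_{ij})^2
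\ge\frac{\kappa(q)}q\sum_r(\hat\theta_r-\theta_r)^2.\tag{8}
$$

Draw the $\theta_r$ independently with density $\phi(x)\propto(n^{-2/3}-x^2)^2$ on $|x|\le n^{-1/3}$. This density has $\int\phi'^2/\phi=10n^{2/3}$. Consider the score
$$
U_r=\frac{\partial}{\partial\theta_r}\log\big(\phi(\theta_r)P_\theta(X^n)\big)
=\frac{\phi'(\theta_r)}{\phi(\theta_r)}+\sum_{t<n}\frac{W^r(X_t,X_{t+1})}{M(X_t,X_{t+1})}.
$$
Integration by parts in $\theta_r$ gives $\mathbb E[(\hat\theta_r-\theta_r)U_r]=1$. The rows of $W^r$ sum to zero, so the terms indexed by $t$ are martingale differences given $\theta$. Hence
$$
\mathbb EU_r^2=10n^{2/3}+\sum_{t<n}\mathbb E\sum_{i,j}\mathbf 1_{X_t=i}\frac{(W^r_{ij})^2}{M_{ij}}\asymp\frac nq.
$$
By Cauchy–Schwarz, $\mathbb E(\hat\theta_r-\theta_r)^2\gtrsim q/n$. Averaging (8) finishes the proof. $\square$

## 11 Minimax estimation: proof of the upper bound

*Proof of Lemma 4.* Implied constants depend only on $k$, $\delta$ and $L$.

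The variable $Z_{ij}=N_{ij}-M_{ij}N_i$ is a sum of $n-1$ martingale differences, each at most one in absolute value, and
$$\mathbb EZ_{ij}^2=M_{ij}(1-M_{ij})\,\mathbb EN_i.$$
Azuma's inequality [8] states that such a sum satisfies $\Pr(|Z_{ij}|\ge t)\le2e^{-t^2/(2n)}$. Thus $Z=1+\max_{ij}|Z_{ij}|$ has $\mathbb EZ=O(n^{1/2})$, $\mathbb EZ^3=O(n^{3/2})$, and $\Pr(Z>cn)\le e^{-\Omega(n)}$ for each fixed $c>0$.

The same variable controls the visit counts. The row vector $v=(N_i-(n-1)\pi_i)_i$ sums to zero, so subtracting $\delta$ from every entry of $M$ leaves $vM$ unchanged. This gives $\|vM\|_1\le(1-k\delta)\|v\|_1$. Also, $(v-vM)_j$ differs from $\sum_iZ_{ij}$ by at most one. Therefore
$$k\delta\|v\|_1\le\|v-vM\|_1=O(Z),\qquad\text{so}\qquad N_i=n\pi_i+O(Z).$$

Fix a sufficiently small $c>0$. On the event $Z\le cn$,
$$
\hat M^{+1}_{ij}-M_{ij}=\frac{Z_{ij}+1-kM_{ij}}{N_i+k}=\frac{Z_{ij}}{n\pi_i}+O\Big(\frac1n+\frac{Z^2}{n^2}\Big).
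$$
By (7), the loss in row $i$ is then
$$
\sum_j\frac{\kappa(M_{ij})}{M_{ij}}\,\frac{Z_{ij}^2}{(n\pi_i)^2}+O\Big(\frac Z{n^2}+\frac{Z^3}{n^3}\Big).
$$
This event therefore contributes at most
$$
\frac1{n\pi_i}\sum_j\kappa(M_{ij})(1-M_{ij})+O(n^{-3/2}).
$$
The sum equals $B$ for an $f$-divergence. For $L_2$ it equals $1-\sum_jM_{ij}^2\le1-1/k=B$.

On the event $Z>cn$, every ratio $M_{ij}/\hat M^{+1}_{ij}$ still lies in $[\delta,n+k]$, so the loss is at most $e^{o(n)}$. This event contributes $e^{-\Omega(n)}$. Lemma 4 and Theorem 2 follow. $\square$
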